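# ON FREE TIME OPTIMAL CONTROL PROBLEMS WITH NONREGULAR MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a maximum principle for strong local minima, with bounded control, of free time problems with locally Lipschitz dynamics and cost. The mixed constraint is a closed set in time, state and control. The usual regularity conditions exclude nonzero normals to this set with zero control component. We allow such normals, provided that at each time those met along the optimal process generate a pointed cone. The costate is then of bounded variation. If the control set is compact and pointedness extends to all feasible controls, the Weierstrass condition holds for all of them, without convexity. A crossing condition gives a bound on the variation of the costate and, with an endpoint compatibility condition, pointwise nontriviality. For $C^\infty$ constraints with regular equality part and compact semialgebraic control set, pointedness holds for almost every level of the inequalities.

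**Keywords:** Optimal control, free time, nonregular mixed constraints.

## 1. INTRODUCTION

We obtain necessary conditions for free time problems whose mixed constraints need not be regular with respect to the control, even along the optimal process. The problem is

$$(P)\quad \begin{cases} \text{Minimize } l(a,x(a),b,x(b)) \\ \text{subject to} \\ \dot x(t)=f(t,x(t),u(t)) & \text{a.e. } t\in[a,b] \\ (t,x(t),u(t))\in S & \text{a.e. } t\in[a,b] \\ (a,x(a),b,x(b))\in E. \end{cases}$$

The state $x$ takes values in $\mathbb R^n$, the control $u$ in $\mathbb R^k$, and the times $a,b$ are among the unknowns. The sets $S$ and $E$ are closed. The case of most interest is

$$S=\{(t,x,u):\ h(t,x,u)=0,\ g(t,x,u)\leqslant 0,\ u\in U\}.\tag{1}$$

De Pinho, Domini and Silva [7, Theorem 6.1] proved a maximum principle for this case by combining a time transformation with the results of Clarke and de Pinho [6]. They assume that $f,h,g$ are $C^1$, that $U$ is compact, and that a Mangasarian–Fromovitz condition holds with respect to $u$. Their assumptions force the set of feasible controls to be Lipschitz in $(t,x)$. They fail, for instance, when an isolated control value becomes available as the state passes a threshold.

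Our purpose is to remove this restriction. Call $\eta\in\mathbb R^{1+n}$ a *horizontal normal* if $(\eta,0)$ is a limiting normal to $S$. The regularity conditions of [6, 7], and the weaker ones of [13, 14], exclude nonzero horizontal normals. We ask only that they generate a pointed cone. The main result, Theorem 6.1, has the following features.

- It needs no smoothness, rank, convexity or Lipschitz property of the constraints.
- It contains Theorem 6.1 of [7]. For a large class of smooth constraints its hypothesis is generic, whereas that of [7] is not.
- Under a crossing condition, in which the passage of time supplies the direction missing from the Mangasarian–Fromovitz condition, the variation of the costate is controlled by the increments of the optimal velocity.

Two limits should be stated at once. The costate is in general only of bounded variation, and an example shows that this cannot be avoided. Also, we treat neither measurable time dependence nor unbounded optimal controls, both of which are allowed in [6] for regular fixed time problems.

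Sections 2 and 3 contain the notation and the time transformation. Earlier work is discussed in section 4, and two auxiliary results are proved in section 5. Section 6 states the main theorem, its smooth form, the genericity result and some examples. Section 7 gives an application to discontinuous differential inclusions. The main theorem is proved in section 8, and section 9 concludes.

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $d_A$ for the distance to $A$, and co for the convex hull. Vector inequalities are componentwise. The proximal and limiting normal cones are $N^P_A$ and $N^L_A$, and $\partial^L$ is the limiting subdifferential. From [20] we use the closed graph property of $N^L_A$, and of $\partial^L\varphi$ for locally Lipschitz $\varphi$. We also use two consequences of the sum rule, for such $\varphi$ and closed $A$.

- At a local minimizer $w$ of $\varphi$ over $A$ we have $0\in\partial^L\varphi(w)+N^L_A(w)$.
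- If $(\kappa,-\lambda_0)$ is a limiting normal to $\{(w',y):w'\in A,\ y\geqslant\varphi(w')\}$ at $(w,\varphi(w))$, then $\kappa\in\lambda_0\partial^L\varphi(w)+N_A^L(w)$.

An *admissible process* $([a,b],x,u)$ has $x$ absolutely continuous and $u$ measurable, and satisfies the constraints of (P). States are extended to $\mathbb R$ by their end values. An admissible process $([\bar a,\bar b],\bar x,\bar u)$ is a *strong local minimum* if it minimizes the cost among admissible processes for which $|a-\bar a|$, $|b-\bar b|$ and $\|x-\bar x\|_\infty$ are sufficiently small.

The following *basic hypotheses* are always in force: $l$ and $f$ are locally Lipschitz, $E$ and $S$ are closed, $\bar a<\bar b$, and $\bar u$ is essentially bounded.

We put
$$I=[\bar a,\bar b],\quad z=(t,x),\quad \bar z(t)=(t,\bar x(t)),\quad F=(1,f),\quad \bar w=(\bar z(\bar a),\bar z(\bar b)).$$
The cone of horizontal normals is
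$$Z(z,u)=\{\eta\in\mathbb R^{1+n}:(\eta,0)\in N^L_S(z,u)\},\qquad Z[t,u]:=Z(\bar z(t),u).$$
The set of *feasible pairs* is $\mathcal A=\{(t,u):t\in I,\ (\bar z(t),u)\in S\}$. The *closure in measure* $\mathcal U$ of $\bar u$ is the support of the image of Lebesgue measure under $t\mapsto(t,\bar u(t))$. It is a compact subset of $\mathcal A$, it projects onto $I$, and it contains $(t,\bar u(t))$ for almost every $t$.

A function $q$ of bounded variation on $I$ is understood to satisfy $q(t)=q(\bar a)+dq([\bar a,t])$ for $t>\bar a$. The measure $dq$ may have atoms at the ends of $I$. Its Lebesgue decomposition is written $dq=\dot q\,dt+dq^s$.

## 3. THE TIME TRANSFORMATION

In [7] the rate of the new time lies in $[1/2,3/2]$. We also let the clock stop, a device due to Dubovitskii and Milyutin (see [8]).

Let $([\bar a,\bar b],\bar x,\bar u)$ be a strong local minimum. Take a *list* of pairs $(t_j,u_j)\in\mathcal A$, $j=1,\dots,m$, with distinct times in $]\bar a,\bar b[$. Insert an interval $J_j$ of length one at each $t_j$. This produces an interval $J=[0,L]$ with $L=\bar b-\bar a+m$.

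Let $\hat\alpha=0$ on the $J_j$ and $\hat\alpha=1$ elsewhere. Put $\hat\tau(s)=\bar a+\int_0^s\hat\alpha$, so that $\hat\tau=t_j$ on $J_j$. Let $\hat u=u_j$ on $J_j$ and $\hat u=\bar u\circ\hat\tau$ elsewhere. Finally put $\hat z=\bar z\circ\hat\tau$ and $\hat v=\hat\alpha F(\hat z,\hat u)$.

The set
$$G=\{(z,\alpha F(z,u),u):\ (z,u)\in S,\ \alpha\geqslant0\}$$
is closed, because $\alpha$ is the first component of $\alpha F$. Consider

$$(Q)\quad\begin{cases}\text{Minimize } l(z(0),z(L))\\ \text{subject to}\\ \dot z=v,\quad (z,v,u)\in G\quad\text{a.e. in } J\\ (z(0),z(L))\in E.\end{cases}$$

Its unknown is $\omega=(z(0),v,u)$ in the space $X=\mathbb R^{1+n}\times L^\infty\times L^\infty$, normed by the maximum of the three norms.

**Lemma 3.1** *The point $\hat\omega=(\hat z(0),\hat v,\hat u)$ is a local minimizer of (Q) in $X$.*

**Proof.** Let $\omega$ be feasible and near $\hat\omega$, with Borel representatives. Write $z=(\tau,y)$ and $\alpha=\dot\tau\geqslant0$. Put $a=\tau(0)$, $b=\tau(L)$ and $\psi(t)=\min\tau^{-1}(t)$.

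The map $\tau$ carries $\alpha\,ds$ to Lebesgue measure on $[a,b]$. We have $\psi(\tau(s))=s$ outside the countably many intervals on which $\tau$ is constant, and these are null for $\alpha\,ds$. Hence $\psi$ carries Lebesgue measure to $\alpha\,ds$. So $x=y\circ\psi$ and $u\circ\psi$ satisfy the mixed constraint almost everywhere, and
$$x(t)-x(a)=\int_0^{\psi(t)}\alpha f(z,u)\,ds=\int_a^tf(t',x(t'),u(\psi(t')))\,dt'.$$
This process is admissible for (P) and has the same cost as $\omega$.

Since $x\circ\tau=y$ and $\bar x$ is Lipschitz, the quantities $|a-\bar a|$, $|b-\bar b|$ and $\|x-\bar x\|_\infty$ are $O(\|z-\hat z\|_\infty)$. The cost is therefore at least $l(\bar w)$. ∎

## 4. ON REGULAR AND NONREGULAR MIXED CONSTRAINTS

Let $S$ be given by (1), with $\Phi=(h,g)$ of class $C^1$. For $(z,u)\in S$ define
$$\Lambda(z,u)=\{\beta=(\lambda,\gamma):\ \gamma\geqslant0,\ \langle\gamma,g(z,u)\rangle=0,\ -D_u\Phi(z,u)^T\beta\in N^L_U(u)\}.$$
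The Mangasarian–Fromovitz condition is

**(MF)** $\ \Lambda(z,u)=\{0\}$.

In [7] it is imposed for all feasible controls and all $z$ near the optimal trajectory. We have written it with the sign given by condition $[M_*^\epsilon]$ of that paper.

One line of work keeps the costate absolutely continuous. It includes the bounded slope condition of [6] and the weak basic qualification with calmness of Li and Ye [13, 14]. When time is treated as a state, each of these implies $Z=\{0\}$. Regularity is localized to the optimal process in [1, 12], and a sharper adjoint inclusion is given by Guo and Ye [11, Theorem 2.1]. An asymptotic qualification for the weak maximum principle is proposed in [17].

A second line admits costates of bounded variation. In [4] a separate pure state constraint is added to a regular mixed constraint. Convex problems with implicit state constraints go back to Rockafellar [18]. Smooth nonregular mixed constraints are studied in [2, 3, 9]. As reviewed in [2], this recent literature gives either weak principles or a Weierstrass condition for data affine in the control.

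The closest earlier work is the theory of Dubovitskii and Milyutin [8, 15]. They obtained maximum principles for nonregular inequality constraints. Their data are smooth in the state and in an unconstrained group of controls, and their equality constraints have full rank in that group. The closure in measure and the description of costate jumps by horizontal normals are their ideas. Within their class we claim no priority for a principle with such jumps.

What we add is a principle for closed sets $S$ without functional structure, together with the crossing and genericity results. To our knowledge these are new. Our pointedness hypothesis is modelled on Rockafellar's directionally Lipschitzian functions [19].

## 5. AUXILIARY RESULTS

Fix a strong local minimum and a list as in section 3. Put $\mathcal E=\{(w,y):w\in E,\ y\geqslant l(w)\}$.

An *$\varepsilon$-multiplier* for the list consists of a number $\lambda_0\geqslant0$, an absolutely continuous $Q:J\to\mathbb R^{1+n}$, integrable functions $\pi,\zeta$, and a measurable map $(z,u,\alpha):J\to S\times\mathbb R_+$ such that:

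(a) $\lambda_0+|Q(0)|+\|\dot Q\|_1=1$;

(b) $\|(z,u,\alpha)-(\hat z,\hat u,\hat\alpha)\|_\infty\leqslant\varepsilon$ and $\|\pi-Q\|_1+\|\zeta\|_1\leqslant\varepsilon$;

(c) $(\dot Q,\zeta)\in\partial^L\langle-\alpha\pi,F\rangle(z,u)+N^L_S(z,u)$ a.e.;

(d) $\langle\pi,F(z,u)\rangle\leqslant0$ a.e., with equality where $\alpha>0$;

(e) $(Q(0),-Q(L),-\lambda_0)$ is within $\varepsilon$ of a proximal normal to $\mathcal E$ at a point within $\varepsilon$ of $(\bar w,l(\bar w))$.

**Proposition 5.1** *An $\varepsilon$-multiplier exists for every list and every $\varepsilon>0$.*

The argument follows the pattern of the extremal principle [16], with infeasibility measured in the supremum norm.

**Proof.** Let $\delta>0$ be small. For $\omega\in X$ define
$$Y_\omega(s)=\big(z(0),z(L),l(\bar w)-\delta^2;\ z(s),v(s),u(s)\big),\qquad \Psi(\omega)=\operatorname*{ess\,sup}_{s\in J}\,d_{\mathcal E\times G}(Y_\omega(s)).$$
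The function $\Psi$ is continuous and nonnegative, and $\Psi(\hat\omega)\leqslant\delta^2$. Ekeland's principle [10] gives a point $\omega$ that minimizes $\Psi+\delta\|\cdot-\omega\|$ and satisfies $\|\omega-\hat\omega\|\leqslant\delta$ and $\Psi(\omega)\leqslant\delta^2$. By Lemma 3.1, $\vartheta:=\Psi(\omega)>0$.

Choose a nearest point in $\mathcal E$ to the first block of $Y_\omega$. Choose measurably a nearest point in $G$ to the second block. Let $R(s)=(R_0,R_1(s))$ be $Y_\omega(s)$ minus these points. Then $R_0$ and $R_1(s)$ are proximal normals to $\mathcal E$ and $G$. The set $B=\{s:|R(s)|\geqslant\vartheta/2\}$ has positive measure.

Let $\|\omega'\|\leqslant1$, and put $Y'=(z'(0),z'(L),0;z',v',u')$. As $\rho\downarrow0$,
$$\Psi(\omega+\rho\omega')\leqslant\|R+\rho Y'\|_\infty\leqslant\vartheta+\rho\operatorname*{ess\,sup}_B\langle R/|R|,Y'\rangle+O(\rho^2).$$
The essential supremum on the right is therefore at least $-\delta$. It equals the supremum of $\int\phi\langle R/|R|,Y'\rangle\,ds$ over probability densities $\phi$ carried by $B$.

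This integral is linear in $\phi$, and it is linear and weak\* continuous in $\omega'$. The unit ball of $X$ is weak\* compact. By the minimax theorem [21], there is a single density $\phi$ such that
$$\int\phi\,\langle R/|R|,Y'\rangle\,ds\geqslant-2\delta\qquad\text{whenever }\|\omega'\|\leqslant1.\tag{2}$$

Define
$$(\kappa_0,\kappa_1,-\lambda_0)=R_0\int_B\frac{\phi}{|R|},\qquad(\xi,\pi,\zeta)=\frac{\phi R_1}{|R|},\qquad Q(s)=-\kappa_1-\int_s^L\xi,$$
where $(\xi,\pi,\zeta)=0$ outside $B$. We have $\lambda_0\geqslant0$ because $\mathcal E$ is an epigraph. After integration by parts, the left side of (2) becomes
$$\langle\kappa_0-Q(0),z'(0)\rangle+\int_J\big(\langle\pi-Q,v'\rangle+\langle\zeta,u'\rangle\big)ds.$$
Hence
$$|\kappa_0-Q(0)|+\|\pi-Q\|_1+\|\zeta\|_1\leqslant2\delta.$$

Put $N=\lambda_0+|Q(0)|+\|\xi\|_1$. Since $|R_0|+|R_1|\geqslant|R|$,
$$1\leqslant|(\kappa_0,\kappa_1,\lambda_0)|+\|(\xi,\pi,\zeta)\|_1\leqslant(2+L)N+2\delta.$$
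Thus $N$ is bounded away from zero as $\delta\to0$. Divide all the multipliers by $N$, and from now on write the nearest point in $G$ as $(z,\alpha F(z,u),u)$. Then (a), (b) and (e) hold for small $\delta$.

It remains to use the proximal normal inequality for $(\xi,\pi,\zeta)$ at this point. Varying $\alpha\geqslant0$ alone gives (d). Varying $(z,u)$ alone shows that, for some $C$, the point $(z,u)$ is a local minimizer over $S$ of
$$\langle-\alpha\pi,F(\cdot)\rangle-\langle(\xi,\zeta),\cdot\rangle+C|\cdot-(z,u)|^2.$$
This gives (c). ∎

The next estimate takes the place of the bounded slope condition.

**Lemma 5.2** *Let $D\subset S$ be compact, $c\geqslant0$ and $e\in\mathbb R^{1+n}$. Suppose that $c|\eta|+\langle\eta,e\rangle<0$ for every nonzero horizontal normal $\eta$ at a point of $D$. Then there are a neighborhood $W$ of $D$ and a constant $M$ such that*
$$c|\xi|+\langle\xi,e\rangle\leqslant M(|\pi|+|\zeta|)$$
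*whenever $(z,u)\in S\cap W$ and $(\xi,\zeta)\in\partial^L\langle-\pi,F\rangle(z,u)+N^L_S(z,u)$.*

**Proof.** Otherwise there are such elements, at points converging to a point of $D$, with
$$c|\xi_i|+\langle\xi_i,e\rangle>i(|\pi_i|+|\zeta_i|).$$
By homogeneity we may take $|\xi_i|=1$. Then $\pi_i\to0$ and $\zeta_i\to0$. Any cluster point $\eta$ of $(\xi_i)$ is a unit horizontal normal with $c|\eta|+\langle\eta,e\rangle\geqslant0$, a contradiction. ∎

## 6. PROBLEMS WITH MIXED CONSTRAINTS

Choose a compact set $\mathcal T$ with $\mathcal U\subset\mathcal T\subset\mathcal A$, and define
$$K(t)=\operatorname{co}\bigcup_{u:\,(t,u)\in\mathcal T}Z[t,u].$$
The choice $\mathcal T=\mathcal U$ involves only the optimal process. The choice $\mathcal T=\mathcal A$ is possible when $\mathcal A$ is bounded. Our main hypothesis is the following.

**(H1)** For each $t\in I$ there is $e\in\mathbb R^{1+n}$ such that $\langle\eta,e\rangle<0$ whenever $(t,u)\in\mathcal T$ and $0\ne\eta\in Z[t,u]$.

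The union defining $K(t)$ is a closed cone. So (H1) says exactly that $K(t)$ is pointed, that is, contains no line. It implies that $K(t)$ is closed, and that a multiple $e_0$ of $e$ satisfies
$$|\eta|+\langle\eta,e_0\rangle<0\qquad\text{for all }0\neq\eta\in K(t).\tag{3}$$

Two further hypotheses give further conclusions. The first is an endpoint compatibility condition. The second is the crossing condition, and it implies (H1).

**(H2)** $N^L_E(\bar w)\cap-\big(K(\bar a)\times K(\bar b)\big)=\{0\}$.

**(H3)** For each $t\in I$ there is $\sigma\in\{-1,1\}$ such that the inequality in (H1) holds with $e=\sigma F(\bar z(t),u')$ for every $u'$ with $(t,u')\in\mathcal U$.

We call $(t,u)\in\mathcal A$ *noncharacteristic* in either of two cases. The first is that $Z[t,u]=\{0\}$. The second is that $\bar x$ is differentiable at $t$ and, for some $\sigma\in\{-1,1\}$,
$$\sigma\langle\eta,\dot{\bar z}(t)\rangle<0\ \text{ on } Z[t,u]\setminus\{0\},\qquad\sigma\langle\eta,\dot{\bar z}(t)\rangle\leqslant0\ \text{ on }K(t).$$
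Such pairs enter the Weierstrass condition even when they lie outside $\mathcal T$, so their normals need not be included in $K$.

**Theorem 6.1** *Let $([\bar a,\bar b],\bar x,\bar u)$ be a strong local minimum for (P). Assume the basic hypotheses and (H1). Then there are $\lambda_0\geqslant0$ and a function $q=(-r,p):I\to\mathbb R\times\mathbb R^n$ of bounded variation with the following properties.*

*(i) $(\lambda_0,q)\neq0$.*

*(ii) For almost every $t$ we have $\dot q(t)\in\operatorname{co}\Xi(t)+K(t)$, where*
$$\Xi(t)=\big\{\xi:\ (\xi,0)\in\partial^L\langle-p(t),f\rangle(\bar z(t),\bar u(t))+N^L_S(\bar z(t),\bar u(t))\big\}.$$
*Moreover $\dfrac{dq^s}{|dq^s|}(t)\in K(t)$ for $|dq^s|$-almost every $t$.*

*(iii) For every $t$ outside a countable set,*
$$\langle p(t),f(t,\bar x(t),u)\rangle\leqslant r(t)$$
*whenever $(t,u)$ belongs to $\mathcal T$ or is noncharacteristic.*

*(iv) $r(t)=\langle p(t),f(t,\bar x(t),\bar u(t))\rangle$ for almost every $t$.*

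*(v) $(-r(\bar a),p(\bar a),r(\bar b),-p(\bar b))\in N^L_E(\bar w)+\lambda_0\partial^Ll(\bar w)$.*

*(vi) If (H2) holds, then either $\lambda_0>0$ or $p$ is not identically zero on $]\bar a,\bar b[$.*

*(vii) Suppose that (H3) holds, and put $p_*=\inf_{]\bar a,\bar b[}|p|$. Then there is a constant $C$ such that $|q|\leqslant Cp_*$ on $]\bar a,\bar b[$ and, for all $s<t$ outside a null set,*
$$|dq|(]s,t])\leqslant Cp_*\big(t-s+|\dot{\bar x}(t)-\dot{\bar x}(s)|\big).$$

*In particular, (H2) and (H3) together give $(p(t),\lambda_0)\ne0$ for every $t\in\,]\bar a,\bar b[$.*

The proof is given in section 8.

### 6.1. Problems with Smooth Data

Let $S$ be given by (1), with $f,h,g$ of class $C^1$ and $U$ compact, as in [7]. We consider two weakenings of (MF).

**(MF$_e$)** For each $t\in I$ there is $e$ such that $\langle\beta,D_z\Phi(\bar z(t),u)e\rangle<0$ whenever $(t,u)\in\mathcal A$ and $0\ne\beta\in\Lambda(\bar z(t),u)$.

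**(MF$_t$)** For each $t\in I$ there is $\sigma\in\{-1,1\}$ such that the same holds with $e=\sigma F(\bar z(t),u')$ for every $u'$ with $(t,u')\in\mathcal U$.

If (MF) holds at all feasible pairs, then (MF$_t$) holds. In turn (MF$_t$) implies (MF$_e$).

**Corollary 6.2** *In this setting, let $([\bar a,\bar b],\bar x,\bar u)$ be a strong local minimum. Assume (MF$_e$) and take $\mathcal T=\mathcal A$, or assume (MF$_t$) and take $\mathcal T=\mathcal U$. Then Theorem 6.1 applies, and (H3) holds in the second case. For almost every $t$, the inequality in (iii) holds for all feasible controls.*

*There are integrable functions $\beta=(\lambda,\gamma)$, $\mu$, $\eta$ and a constant $C$ such that, almost everywhere along the process,*
$$\gamma\geqslant0,\quad\langle\gamma,g\rangle=0,\quad\mu\in\operatorname{co}N^L_U(\bar u),\quad\eta\in K(t),\quad|\beta|+|\eta|\leqslant C(|p|+|\dot q|),$$
$$(\dot r,-\dot p,\mu)=D_{t,x,u}\big\{\langle p,f\rangle-\langle\lambda,h\rangle-\langle\gamma,g\rangle\big\}-(\eta,0).\tag{4}$$

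*In each of the following cases $q$ is absolutely continuous, $(p(t),\lambda_0)\ne0$ on $I$, and one may take $\eta=0$.*

1. *(MF) holds at all feasible pairs. Then $|\beta|\leqslant C|D_uf^Tp|$.*
2. *(MF$_t$) holds, $\mathcal T=\mathcal U$, $\bar u$ is absolutely continuous, and (MF) holds at $(\bar z(t),\bar u(t))$ for $t=\bar a,\bar b$. Then $|\beta|\leqslant C|p|(1+|\ddot{\bar x}|)$.*

Case 1 contains Theorem 6.1 of [7].

**Proof.** Under (MF$_e$), no nonzero $\beta\in\Lambda$ satisfies $D_z\Phi^T\beta=0$. By [20, Theorem 6.14], every limiting normal to $S$ at a feasible pair therefore has the form
$$D\Phi^T\beta+(0,\mu),\qquad\gamma\geqslant0,\quad\langle\gamma,g\rangle=0,\quad\mu\in N^L_U(u).\tag{5}$$
In particular $Z\subset D_z\Phi^T\Lambda$. So (MF$_e$) gives (H1). Likewise (MF$_t$) gives (H3) and, for almost every $t$, makes all feasible pairs $(t,u)$ noncharacteristic.

Fix $t_0\in I$ and multiply its vector $e$ by a large constant. The compactness argument of Lemma 5.2 gives
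$$|\beta|+\langle\beta,D_z\Phi\,e\rangle\leqslant M|D_u\Phi^T\beta+\mu|\tag{6}$$
for all $\beta,\mu$ as in (5) at feasible pairs with $t$ near $t_0$.

By (5), each $\xi\in\Xi(t)$ equals $-D_zf^Tp+D_z\Phi^T\beta$ with $D_u\Phi^T\beta+\mu=D_uf^Tp$. Each $\eta\in K(t)$ is a finite sum of terms $D_z\Phi(\bar z(t),u_j)^T\beta_j$, with $(t,u_j)\in\mathcal T$ and $\beta_j\in\Lambda(\bar z(t),u_j)$. Taking convex combinations in (ii) gives (4). Doing the same in (6) gives
$$|\beta|+\sum_j|\beta_j|\leqslant M'|p|-\langle\dot q,e\rangle.$$
A finite cover of $I$ yields the stated bound. The graphs of $K$ and $\operatorname{co}N_U^L$ are $\sigma$-compact, so Aumann's selection theorem provides measurable choices.

In case 1 we have $K\equiv\{0\}$. Hence $dq^s=0$, (H2) and (H3) hold, and (6) holds with $e=0$.

In case 2, (vii) shows that $q$ is absolutely continuous on $]\bar a,\bar b[$, with $|\dot q|\leqslant C|p|(1+|\ddot{\bar x}|)$. Since $K(\bar a)=K(\bar b)=\{0\}$, there are no atoms at the ends and (H2) holds. Every $u_j$ equals $\bar u(t)$, so $\eta$ is removed by adding $\sum\beta_j$ to $\beta$ and $-\sum D_u\Phi^T\beta_j$ to $\mu$.

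In both cases nontriviality on $I$ follows from (vi), (vii) and continuity. ∎

### 6.2. On Generic Problems

Sard's theorem is a standard route to generic qualification in mathematical programming [5, 22]. Here we apply it to several controls at once.

**Proposition 6.3** *Let $h,g$ be $C^\infty$ and let $U$ be compact and semialgebraic. Suppose that the system $h=0$, $u\in U$ by itself satisfies (MF) at each of its solutions, as it does when there are no equalities. Then, for almost every $c\in\mathbb R$, the constraints*
$$h=0,\qquad g_i\leqslant c\ \text{ for all } i,\qquad u\in U$$
*satisfy (MF$_e$) along every admissible process.*

**Proof.** Take a finite Whitney stratification of $U$ by $C^\infty$ manifolds. A proximal normal to $U$ is orthogonal to the stratum through its base point. By Whitney's condition (a), so is a limiting normal.

Suppose that for the level $c$ no suitable $e$ exists at some $z$. Then $0$ lies in the convex hull of the compact set of vectors $D_z\Phi(z,u)^T\beta$, where $u$ is feasible, $\beta\in\Lambda(z,u)$ and $|\beta|=1$. So there are at most $n+2$ feasible controls $u_j$, and nonzero $\beta_j=(\lambda_j,\gamma_j)\in\Lambda(z,u_j)$, such that
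$$\sum_jD_z\Phi(z,u_j)^T\beta_j=0.$$
The assumption on $h$ gives $\gamma_j\ne0$. Normalize the $\gamma_j$ so that all their components together sum to one, and consider
$$\mathcal L=\sum_j\big(\langle\lambda_j,h(z,u_j)\rangle+\langle\gamma_j,g(z,u_j)\rangle\big).$$
Let $z$ and the $\lambda_j$ vary freely, each $u_j$ in its stratum, and $(\gamma_j)$ in its open face of the unit simplex.

At the point just found, the derivatives in $z$ and $u_j$ vanish by construction. Those in $\lambda_j$ vanish because $h=0$. Those along the face vanish because every component of $g$ with a positive multiplier equals $c$. So $c$ is a critical value of $\mathcal L$. There are finitely many such functions, and they do not depend on $c$. Sard's theorem completes the proof. ∎

### 6.3. Examples

**Example 1: singular costates are needed.** Let $\varphi:[-1,2]\to[1,2]$ be nondecreasing, right continuous, and constant on $[-1,1/4]$ and on $[3/4,2]$. Let $U\subset\mathbb R^2$ be the closure of its graph. Minimize $b$ subject to
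$$\dot x=u_2,\qquad u_1-x\leqslant0,\qquad u\in U,\qquad a=0,\quad x(a)=0,\quad x(b)=1.$$
The feedback $u=(x,\varphi(x))$ is optimal. Condition (MF$_t$) holds with $\sigma=1$, since the expression in it is $-\gamma u_2'$. With $\mathcal T=\mathcal U$ we have $K=\{0\}$ at both ends.

Theorem 6.1 forces $r\equiv\lambda_0>0$ and $p=\lambda_0/\varphi(\bar x)$. Thus $p$ can be singular continuous, or have jumps dense in an interval. When $\varphi$ has just two values, $U$ is semialgebraic and the jump persists under small changes of the constraint level. So Proposition 6.3 is false for (MF).

**Example 2: (H1) cannot be dropped.** On the fixed interval $[-1,1]$, with free end states, minimize $x(1)$ subject to
$$\dot x=0,\qquad x^2-ut\leqslant0,\qquad u\in\{-1,1\}.$$
The only admissible state is $x\equiv0$. Here $K(t)=\{0\}$ for $t\neq0$, while $K(0)=\mathbb R\times\{0\}$. Conditions (ii), (iv) and (v) force $p\equiv0$, $\lambda_0=0$ and $r\equiv0$, contrary to (i). Every nonzero horizontal normal is transversal to the trajectory, so the common sign in (H3) is also essential.

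**Example 3: (iii) does not extend to all pairs outside $\mathcal T$.** On $[0,1]$ minimize $x(1)$ subject to
$$\dot x=-u,\qquad u\leqslant1+x,\qquad u\in\{0,1\},\qquad x(0)=0.$$
Only $u\equiv0$ is admissible. For $\mathcal T=\mathcal U$ we must have $p\equiv-\lambda_0\neq0$, and the inequality in (iii) fails at $u=1$. For $\mathcal T=\mathcal A$ it holds with $\lambda_0=1$, $p=0$ on $[0,1[$ and $p(1)=-1$.

## 7. PROBLEMS WITH MONOTONE DIFFERENTIAL INCLUSIONS

In growth models with free disposal, larger stocks allow more velocities. Thresholds and indivisibilities can make the velocity set discontinuous and nonconvex. Consider

$$(D)\quad\begin{cases}\text{Minimize } l(a,x(a),b,x(b))\\ \text{subject to}\\ \dot x(t)\in\Gamma(x(t))\quad\text{a.e. } t\in[a,b]\\ (a,x(a),b,x(b))\in E.\end{cases}$$

This is (P) with $f=u$ and $S=\mathbb R\times\operatorname{gph}\Gamma$.

**Corollary 7.1** *Let $l$ be locally Lipschitz and $E$ closed. Let $\Gamma$ be locally bounded with closed graph, and suppose that $\Gamma(x)\subset\Gamma(x')$ whenever $x\leqslant x'$. Then Theorem 6.1 applies, with $\mathcal T=\mathcal A$, to every strong local minimum of (D) with $\bar a<\bar b$. The function $r$ is constant, each component of $p$ is nonincreasing, and*
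$$\langle p(t),\dot{\bar x}(t)\rangle=\max_{v\in\Gamma(\bar x(t))}\langle p(t),v\rangle=r\qquad\text{a.e.}$$

**Proof.** The set $\mathcal A$ is compact. Translation by any vector of $\mathbb R\times\mathbb R^n_+\times\{0\}$ maps $S$ into itself. So the $(t,x)$ component of every limiting normal to $S$ lies in $\{0\}\times(-\mathbb R^n_+)$, and (H1) holds with $e=(0,1,\dots,1)$. By (ii), $dq$ takes its values in this cone. The last assertion follows from (iii) and (iv). ∎

## 8. PROOF OF THEOREM 6.1

**Step 1. Limits of approximate multipliers.** Consider any sequence of $\varepsilon_i$-multipliers for lists of $m_i$ pairs, with $(1+m_i)\varepsilon_i\to0$. We mark their components by a superscript $i$.

Let $dq^i$ and $\theta^i$ be the images on $I$ of $\dot Q^ids$ and $|\dot Q^i|ds$ under the corresponding map $\hat\tau$. Put $q^i(t)=Q^i(0)+dq^i([\bar a,t])$. By (a), along a subsequence,
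$$\lambda_0^i\to\lambda_0,\qquad Q^i(0)\to q(\bar a),\qquad dq^i\overset{*}{\rightharpoonup}dq,\qquad\theta^i\overset{*}{\rightharpoonup}\theta.$$
These limits define a function $q=(-r,p)$, and
$$|dq|\leqslant\theta,\qquad\lambda_0+|q(\bar a)|+\theta(I)=1.\tag{7}$$
We have $q^i(t)\to q(t)$ at $t=\bar b$ and at every $t$ with $\theta(\{t\})=0$. Passing to the limit in (e) gives (v).

Outside the inserted intervals we use $\hat\tau$ to regard the components as functions of $t\in I$, and we write $\xi^i$ for $\dot Q^i$. By (b) and bounded convergence, $\pi^i\to q$ and $\zeta^i\to0$ in $L^1(I)$. Also $(z^i,u^i,\alpha^i)\to(\bar z,\bar u,1)$ in $L^\infty(I)$. Thus (d) gives $\langle q,\dot{\bar z}\rangle=0$ almost everywhere, which is (iv).

Averaging this identity on either side of a point gives
$$\langle q(t\pm),\dot{\bar z}(t)\rangle=0\quad\text{at every interior } t \text{ where }\bar x\text{ is differentiable.}\tag{8}$$
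On the inserted intervals $\alpha^i\leqslant\varepsilon_i$ and $|Q^i|\leqslant1$. Hence
$$\int_{\bigcup_jJ_j}(\alpha^i|\pi^i|+|\zeta^i|)\,ds\leqslant\varepsilon_i(m_i+\varepsilon_i+1)\to0.\tag{9}$$

**Step 2. Noncharacteristic pairs carry no mass.** Suppose in Step 1 that the list is fixed and that $(t_j,u_j)$ is noncharacteristic. We claim that, along the subsequence,
$$\int_{J_j}|\dot Q^i|\,ds\to0.\tag{10}$$

If $Z[t_j,u_j]=\{0\}$, this follows from (9) and Lemma 5.2 with $c=1$ and $e=0$.

Otherwise, choose $c>0$ such that $\sigma\langle\eta,\dot{\bar z}(t_j)\rangle\leqslant-2c|\eta|$ on $Z[t_j,u_j]$. Take $e_0$ as in (3) at $t_j$. For $\kappa>0$ with $\kappa|e_0|<c$, put
$$e=\sigma\dot{\bar z}(t_j)+\kappa e_0.$$
Lemma 5.2 applies with $(c,e)$ at the point $(\bar z(t_j),u_j)$. It also applies with $(0,e)$ on $\{(\bar z(t_j),u):(t_j,u)\in\mathcal T\}$.

Take $\delta>0$ small, with $\theta(\{t_j\pm\delta\})=0$ and no other listed time in $[t_j-\delta,t_j+\delta]$. For large $i$, the first estimate holds on $J_j$. By compactness of $\mathcal T$, the second holds almost everywhere on the rest of $\hat\tau^{-1}([t_j-\delta,t_j+\delta])$. Integrating both and using (9), we obtain
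$$c\limsup_i\int_{J_j}|\dot Q^i|\,ds+\langle q(t_j+\delta)-q(t_j-\delta),e\rangle\leqslant M\int_{t_j-\delta}^{t_j+\delta}|q|\,dt,$$
where $M$ does not depend on $\delta$. Let $\delta\to0$. By (7) and (8),
$$c\limsup_i\int_{J_j}|\dot Q^i|\,ds\leqslant-\kappa\langle dq(\{t_j\}),e_0\rangle\leqslant\kappa|e_0|.$$
Letting $\kappa\to0$ proves (10).

**Step 3. Choice of the multiplier.** Let $\mathcal W$ be the set of pairs with $t\in\,]\bar a,\bar b[$ that belong to $\mathcal T$ or are noncharacteristic. From a countable base of $\mathbb R\times\mathbb R^k$, keep the sets whose intersection with $\mathcal W$ contains infinitely many different times. In the $j$th such set choose $(t_j,u_j)\in\mathcal W$ with $t_j$ different from all earlier times.

A pair of $\mathcal W$ outside the closure of this sequence lies in a discarded basic set. The times of such pairs therefore form a countable set.

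By Proposition 5.1 and Step 2, for each $i$ there is an $\varepsilon_i$-multiplier for the first $i$ pairs such that $\varepsilon_i\leqslant i^{-2}$ and
$$\sum_{j\leqslant i,\ (t_j,u_j)\notin\mathcal T}\ \int_{J_j}|\dot Q^i|\,ds\leqslant1/i.\tag{11}$$
Apply Step 1 to this sequence. From now on $\lambda_0,q,\theta$ denote its limits, so (iv) and (v) hold. After taking a further subsequence, $\pi^i\to q$ and $\zeta^i\to0$ almost everywhere on $I$, with a common integrable bound.

**Step 4. Nontriviality.** Fix $t_0\in I$, $c>0$ and $e$ such that $c|\eta|+\langle\eta,e\rangle<0$ on $K(t_0)\setminus\{0\}$. Lemma 5.2 and the compactness of $\mathcal T$ give a relatively open interval $O\ni t_0$ of $I$ and a constant $M$ such that, for large $i$,
$$c|\dot Q^i|+\langle\dot Q^i,e\rangle\leqslant M(\alpha^i|\pi^i|+|\zeta^i|).\tag{12}$$
This holds almost everywhere on $\hat\tau^{-1}(O)$, except on the intervals counted in (11).

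Test (12) with nonnegative continuous functions compactly supported in $O$. Using (9) and (11), we obtain the inequality of measures
$$c\,\theta+\langle dq,e\rangle\leqslant M|q|\,dt\qquad\text{on }O.\tag{13}$$
By (3), such intervals $O$ cover $I$. If $q\equiv0$, then $dq=0$ and (13) gives $\theta=0$. In that case (7) gives $\lambda_0=1$. This proves (i).

**Step 5. The adjoint inclusion.** Let $K(t)^\circ$ be the polar cone of $K(t)$. Its interior is
$$\{e:\langle\eta,e\rangle<0\text{ for all }0\neq\eta\in K(t)\},$$
which is nonempty by (H1).

Fix $t_0$ and $e\in\operatorname{int}K(t_0)^\circ$. Then (12) holds for some $c>0$ and some $O\ni t_0$. Put
$$\chi_e(t)=\limsup_i\langle\xi^i(t),e\rangle.$$
By (12), for large $i$ the functions $\langle\xi^i,e\rangle$ have a common integrable upper bound on $O$. By (9), (11) and (12), the integral of the positive part of $\langle\dot Q^i,e\rangle$ over the inserted intervals in $\hat\tau^{-1}(O)$ tends to zero. Fatou's lemma gives
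$$\int\phi\,\langle dq,e\rangle\leqslant\int\phi\,\chi_e\,dt$$
for every continuous $\phi\geqslant0$ compactly supported in $O$. Thus $\chi_e$ is locally integrable on $O$, and there
$$\langle dq^s,e\rangle\leqslant0,\qquad\langle\dot q,e\rangle\leqslant\chi_e\quad\text{a.e.}\tag{14}$$

For almost every $t\in O$, a subsequence of $\xi^i(t)$ realizing the finite value $\chi_e(t)$ is bounded, by (12). Its cluster points belong to $\Xi(t)$, by (c) and the closed graph properties. Hence $\Xi(t)\ne\emptyset$ and
$$\langle\dot q(t),e\rangle\leqslant\sup_{\xi\in\Xi(t)}\langle\xi,e\rangle.\tag{15}$$

For each rational $e$, cover $\{t:e\in\operatorname{int}K(t)^\circ\}$ by countably many such intervals $O$. By (14), for $|dq^s|$-almost every $t$, the vector $(dq^s/|dq^s|)(t)$ has nonpositive product with all rational points of $\operatorname{int}K(t)^\circ$. It therefore belongs to $K(t)^{\circ\circ}=K(t)$. This is the second assertion of (ii).

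In the same way, for almost every $t$, (15) holds for all rational $e\in\operatorname{int}K(t)^\circ$. Fix such a $t$ with $(t,\bar u(t))\in\mathcal U$. By Lemma 5.2 the support function of $\Xi(t)$ is finite, hence continuous, on $\operatorname{int}K(t)^\circ$. So (15) holds on that whole open set. Applying it to $e+\kappa e_0$ and letting $\kappa\downarrow0$ extends it, by subadditivity, to all $e\in K(t)^\circ$. By separation, $\dot q(t)$ lies in the closure of $\operatorname{co}\Xi(t)+K(t)$.

It remains to see that this set is closed. Write the terms of a convergent sequence in it as
$$\sum_{\nu=1}^{n+2}\rho_\nu\xi_\nu+\eta,$$
with convex weights $\rho_\nu$, $\xi_\nu\in\Xi(t)$ and $\eta\in K(t)$. By Lemma 5.2, $|\xi|+\langle\xi,e_0\rangle$ is bounded above on $\Xi(t)$. Together with (3), this bounds $\sum\rho_\nu|\xi_\nu|+|\eta|$ along the sequence. Pass to a subsequence on which all $\rho_\nu$, $\rho_\nu\xi_\nu$ and $\eta$ converge. If $\rho_\nu$ has a positive limit, then $\xi_\nu$ converges in the closed set $\Xi(t)$. If $\rho_\nu\to0$, the limit of $\rho_\nu\xi_\nu$ lies in $Z[t,\bar u(t)]\subset K(t)$. The set is therefore closed, and (ii) is proved.

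**Step 6. The Weierstrass condition.** Fix $j$ and put $F_j=F(\bar z(t_j),u_j)$. By (b) and (d),
$$\limsup_i\int_{J_j}\langle Q^i,F_j\rangle\,ds\leqslant0.$$
For $s\in J_j$ and small $\delta>0$ we have
$$|Q^i(s)-q^i(t_j+\delta)|\leqslant\theta^i([t_j,t_j+\delta]).$$
Let $i\to\infty$, and then let $\delta\downarrow0$ through values with $\theta(\{t_j+\delta\})=0$. Since $J_j$ has length one, we obtain
$$\langle q(t_j),F_j\rangle\leqslant|F_j|\,\theta(\{t_j\}).$$

Now let $(t,u)\in\mathcal W$ lie in the closure of the chosen sequence, with $\theta(\{t\})=0$. Along chosen pairs converging to $(t,u)$, we have $q(t_j)\to q(t)$ and $\theta(\{t_j\})\to0$. Hence $\langle q(t),F(\bar z(t),u)\rangle\leqslant0$. By Step 3 only countably many times have been excluded. This proves (iii).

**Step 7. Proof of (vi).** Suppose that $\lambda_0=0$ and $p=0$ on $]\bar a,\bar b[$. By (iv) and right continuity, $q=0$ there. Then (ii) and (v) give
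$$(q(\bar a),-q(\bar b))=-\big(dq(\{\bar a\}),dq(\{\bar b\})\big)\in N_E^L(\bar w)\cap-\big(K(\bar a)\times K(\bar b)\big).$$
Under (H2) this forces $q\equiv0$, contrary to (i).

**Step 8. Proof of (vii).** Let $I_0\subset\,]\bar a,\bar b[$ be a set of full measure on which the state equation and (iv) hold and $(t,\bar u(t))\in\mathcal U$. Fix $t_0\in I$, take $\sigma$ from (H3), and put
$$V=\{\sigma F(\bar z(t_0),u'):(t_0,u')\in\mathcal U\}.$$
By compactness there is $c>0$ such that $\langle\eta,e\rangle\leqslant-4c|\eta|$ for all $\eta\in K(t_0)$ and $e\in V$.

Apply (13), with $3c$ in place of $c$, at each point of a finite $c$-net of $V$. Since $|dq|\leqslant\theta$, we obtain an interval $O\ni t_0$ and a constant $M$ such that
$$c|dq|+\langle dq,e\rangle\leqslant M|q|\,dt\quad\text{on }O,\qquad\text{whenever }d_V(e)\leqslant c.\tag{16}$$
Shrink $O$ so that $M$ times its length is at most $c/2$, and so that $d_V(\sigma\dot{\bar z}(t))\leqslant c$ for $t\in O\cap I_0$.

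Let $s<t$ belong to $O\cap I_0$, and put $\varrho=\min\{|q(s)|,|q(t)|\}$. By (iv),
$$\langle q(t)-q(s),\dot{\bar z}(t)\rangle=\langle q(s),\dot{\bar z}(s)-\dot{\bar z}(t)\rangle,$$
$$\langle q(t)-q(s),\dot{\bar z}(s)\rangle=\langle q(t),\dot{\bar z}(s)-\dot{\bar z}(t)\rangle.$$
Using (16) with $e=\sigma\dot{\bar z}(t)$ and with $e=\sigma\dot{\bar z}(s)$, we get
$$c\,|dq|(]s,t])\leqslant\varrho\,|\dot{\bar x}(t)-\dot{\bar x}(s)|+M\int_s^t|q|.$$
On $[s,t]$ we have $|q|\leqslant\varrho+|dq|(]s,t])$. Therefore
$$|dq|(]s,t])\leqslant\frac{2\varrho}{c}\big(|\dot{\bar x}(t)-\dot{\bar x}(s)|+M(t-s)\big).\tag{17}$$

Cover $I$ by finitely many such intervals. Since $\dot{\bar x}$ is bounded, chaining (17) through their overlaps gives a constant $C$ such that
$$|q(s)|+|dq|(]\bar a,\bar b[)\leqslant C|q(t)|\qquad\text{for all }s,t\in I_0.\tag{18}$$
By (iv), $|q|\leqslant(1+\|\dot{\bar x}\|_\infty)|p|$ on $I_0$. Right continuity now gives the first estimate in (vii).

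If $s$ and $t$ lie in one interval of the cover, the second estimate follows from (17). Otherwise $t-s$ is bounded below by a Lebesgue number of the cover, and it follows from (18).

The final assertion of the theorem follows from (vi) and the first estimate in (vii). ∎

## 9. CONCLUSIONS AND FUTURE WORK

For strong local minima with bounded control, the free time maximum principle survives when regularity in the control is replaced by pointedness of the horizontal normals. The constraint set need only be closed, and the costate is of bounded variation. In the smooth setting of [7], the crossing condition retains the Weierstrass condition for all feasible controls. With compatible endpoints it also retains pointwise nontriviality in the interior of the time interval.

Two questions are left open. The first is to treat cones $K(t)$ that contain a line, as happens when the dynamics switch across a surface or a smooth equality constraint has a fold. Example 2 shows that an additional hypothesis is then needed. The second is to allow measurable time dependence, for which the transformation of section 3 is not available.
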